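# A Short Proof of the MSE Consistency of PRECISE, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** PRECISE (Zhou and Liu, 2025) estimates a posterior quantile from a noisy histogram of $m$ posterior samples. Its main theorem bounds the mean squared error (MSE), for data of size $n$ and privacy loss $\varepsilon$, by $O(m^{-2}+n^{-1/2}e^{-\varepsilon\sqrt n/2}+(mn)^{-1})$. We prove a finite-sample MSE bound in about a page, using the monotonicity of cumulative counts and Markov's inequality. It gives the stated rate for every $m$ under a bias estimate that the original proof uses without justification. That estimate can fail, and we show that the theorem is then false as printed, even for a Gaussian posterior. Without the estimate, we obtain the stated rate for sub-Gaussian posteriors and small collapsing thresholds when $m\sqrt{\log m}=O(\varepsilon n)$. For fixed $\varepsilon$ this range is sharp. Consistency holds beyond it, and for unimodal posteriors, thresholds of order $\log m$ restore the rate up to $m=e^{c\sqrt n}$.

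**keywords**: Bayesian, differential privacy, histogram, MSE consistency, quantile, truncation bias.

## 1 Introduction

### 1.1 Background

Interval estimates under differential privacy (DP; Dwork et al., 2006) must allow for injected noise as well as sampling variability. Zhou and Liu (2025) approach this problem by estimating the endpoints of a credible interval directly. Their procedure PRECISE $(+m^*)$ bins $m$ posterior samples and collapses the tail bins. It then adds Laplace noise, truncates negative counts at zero, and reads off a quantile $\theta^*$.

Let $\theta_q$ be the exact posterior quantile. Their main result, Theorem 6, states that

$$
\mathbb E(\theta^*-\theta_q)^2\le \underbrace{O(m^{-2})}_{T_0}+\underbrace{O\big(n^{-1/2}e^{-\varepsilon\sqrt n/2}\big)}_{T_1}+\underbrace{O\big((mn)^{-1}\big)}_{T_2} \tag{1}
$$

whenever

$$
m=o\big(e^{\varepsilon\sqrt n/2}n^{1/4}\varepsilon^{1/2}\big). \tag{2}
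$$

The three regimes listed in that theorem record which term of (1) is largest. Another arXiv version of their paper states the bound as $O(1/m)$; we follow the version containing (1).

### 1.2 Related work

The relevant work falls into two groups. The first concerns quantiles of noisy histograms. Wasserman and Zhou (2010) study the Laplace-perturbed histogram, and Lalanne et al. (2023) prove deviation bounds for its quantile function, without truncation or collapsing. The second concerns the bias caused by enforcing non-negativity (Liu, 2016; McGlinchey and Mason, 2021). Formula (3) below is known from that work and also appears in Zhou and Liu (2025).

The only argument for (1) that we know is the original one, which has four stages. *First*, it splits the error at the non-private sample quantile. *Second*, it applies the central limit theorem for sample quantiles. *Third*, it computes two moments of each truncated count and expands the squared error of the objective that selects the bin. *Fourth*, it passes from convergence of that objective to convergence of its minimizer.

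We avoid these stages by testing the sign of a centered cumulative count at a fixed point. This is the classical device for ordinary sample quantiles (Serfling, 1980, Section 2.3), and Zhou and Liu use it for their other estimator, PPquantile. It applies to PRECISE because truncation keeps the cumulative counts monotone.

### 1.3 Our work and contributions

The bound (1) cannot be proved on the whole range (2), because it is false there. Our results are as follows.

- We give a short proof of an MSE bound for all $m$ and $n$ and for either collapsing rule (Theorem 2). It uses no limit theorem and no result of Zhou and Liu.
- We deduce (1), with no constraint on $m$, from a weaker bias estimate than the one taken for granted in the original proof (Corollary 3).
- Under mild shape conditions on the posterior, we bound the bias ourselves. This gives consistency throughout (2), and gives (1) on explicit ranges of $m$ (Corollary 4).
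- We disprove the unrestricted statement and show that our corrected rate is attained (Proposition 5).

## 2 Preliminaries

The data $\mathbf x$, of size $n$, are fixed, and probabilities refer to the posterior samples and the mechanism. The posterior has density $f$ and distribution function $F$. We fix $q\in(0,1)$ and put $\theta_q=F^{-1}(q)$.

**Laplace mechanism.** A count $c\ge0$ is perturbed by a variable $Y$ with density $\frac\varepsilon2e^{-\varepsilon|y|}$ and truncated to $c^*=\max\{0,c+Y\}$. Since $c^*-c=\max\{Y,-c\}=Y+(-c-Y)^+$,

$$
|c^*-c|\le|Y|,\qquad \mathbb E(c^*-c)=\int_c^\infty\Pr(-Y>u)\,du=\frac{e^{-\varepsilon c}}{2\varepsilon}. \tag{3}
$$

We study accuracy only, and neither use nor verify the privacy guarantee of PRECISE.

**Fourth moments.** For independent centered variables $X_1,\dots,X_N$,

$$
\mathbb E\Big(\sum_iX_i\Big)^4=\sum_i\mathbb EX_i^4+3\sum_{i\ne j}\mathbb EX_i^2\,\mathbb EX_j^2\le3N^2\max_i\mathbb EX_i^4. \tag{4}
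$$

## 3 MSE Consistency of PRECISE

### 3.1 Overview of the procedure

The inputs include global bounds $[L,U]$ and a sensitivity value $G$, which sets the bin width $h=1/(2Gm)$. We write the grid $L+h\mathbb Z$ as $t_i=t_0+ih$, with cells $I_i=[t_{i-1},t_i)$. For the analysis, the cells are numbered so that $\theta_q\in I_0$. Let $(Y_i)_{i\in\mathbb Z}$ be independent copies of $Y$, independent of the samples.

**Algorithm 1** (PRECISE $(+m^*)$ for one quantile; Zhou and Liu, 2025).

1. Draw $\theta_1,\dots,\theta_m$ independently from $f$. Let $N_i$ be the number of samples in $I_i$.
2. Among the cells covering $[L,U]$, leave $I_{a+1},\dots,I_{b-1}$ uncollapsed, according to one of two rules.
   - *Count rule:* $a+1$ is the first index with $N_i>\tau_L$, and $b-1$ is the last with $N_i>\tau_U$, for integers $\tau_L,\tau_U\ge0$. If either index does not exist, collapse nothing.
   - *Proportion rule:* collapse a preset fraction of the cells at each end.
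3. Set $c_a=\sum_{i\le a}N_i$, $c_b=\sum_{i\ge b}N_i$, and $c_i=N_i$ for $a<i<b$. Set $c_i^*=\max\{0,c_i+Y_i\}$ and
$$
Z_k=\frac1m\Big(\sum_{i=a}^kc_i^*-q\sum_{i=a}^bc_i^*\Big).
$$
4. For a lower endpoint, let $k^*$ be the smallest minimizer of $|Z_k|$ over $a\le k\le b$, and draw $\theta^*$ uniformly from $I_{k^*}$. For an upper endpoint, minimize over $a-1\le k\le b-1$ and draw from $I_{k^*+1}$.

The upper-endpoint rule is the original right-tail rule rewritten in terms of $Z_k$. As in the original proof, the output comes from a cell of width $h$ even when an end bin is selected. In both cases $|\theta^*-t_{k^*}|\le h$.

### 3.2 Regularity conditions

**Assumption 1.** There are positive constants $G_1,G_2,\varepsilon_0,\kappa$ such that

- (a) $G_1\le G\le G_2$ and $\varepsilon\ge\varepsilon_0$;
- (b) the interval $J=[\theta_q-n^{-1/2},\,\theta_q+n^{-1/2}]$ lies in $[L,U]$, and $f\ge\kappa\sqrt n$ on $J$.

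These conditions make the original asymptotic setting explicit. There, $n$ or $\varepsilon$ grows, $G$ is of constant order, and $f$ is replaced near $\theta_q$ by its Bernstein–von Mises approximation. Part (b) is all that Theorem 2 needs from that approximation. For an interior true parameter, it holds for large $n$ whenever the posterior density of $\sqrt n(\theta-\hat\theta)$, with $\hat\theta$ the mode, converges locally uniformly to a normal density. In the original experiments $G$ is a constant. Appendix A.4 treats the exact sensitivity in smooth models.

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $U-L$ and the constants in the hypotheses.

Zhou and Liu also impose a tail condition, their Assumption 4(b). With its evaluation points chosen by the mean value theorem, it is the event

$$
\mathcal T=\Big\{F(t_{a+1})\le\tfrac1{2m},\quad 1-F(t_{b-2})\le\tfrac1{2m}\Big\}.
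$$

We need only the event $\mathcal R=\{a<0<b\}$ that the cell containing $\theta_q$ is not collapsed. We have $\mathcal T\subset\mathcal R$ as soon as $1/(2m)<\min\{q,1-q\}$.

### 3.3 A finite-sample MSE bound

By (3), given the samples, truncation raises the expected total count by the fraction

$$
\beta=\frac1{2\varepsilon m}\sum_{i=a}^be^{-\varepsilon c_i}.
$$

**Theorem 2** (MSE of PRECISE $(+m^*)$). *Under Assumption 1, for all $m,n\ge1$ and every event $A\subset\mathcal R$,*

$$
\mathbb E\big[(\theta^*-\theta_q)^2\mathbf 1_A\big]\le C\Big\{\frac1{m^2}+\frac1{mn}+\frac{\mathbb E[\beta^2\mathbf 1_A]}{n}+\Pr\Big(\beta\mathbf 1_A\ge\frac\kappa2\Big)\Big\}. \tag{5}
$$

If the tail condition holds surely, we can take $A$ to be the whole sample space, and (5) bounds the MSE itself.

The proof is in Appendix A.1. The idea is that $Z_k$ is nondecreasing. Apart from ties, $k^*$ can therefore be far from $0$ only if $Z_k$ has the wrong sign at a fixed intermediate index. At that index, $Z_k$ equals $F(t_k)-q$ up to a fluctuation of order $m^{-1/2}$ and a bias of at most $\beta$.

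**Corollary 3** (The rate of Zhou and Liu). *Suppose in addition that, on $A$,*

$$
\beta\le C_0\big(m^{-1}+n^{-1/4}e^{-\varepsilon\sqrt n/4}\big). \tag{6}
$$

*Then, for every $m$,*

$$
\mathbb E[(\theta^*-\theta_q)^2\mathbf 1_A]\le C\big\{m^{-2}+n^{-1/2}e^{-\varepsilon\sqrt n/2}+(mn)^{-1}\big\}.
$$

Indeed, Markov's inequality bounds the last two terms of (5) by $C\,\mathbb E[\beta^2\mathbf 1_A]$, and squaring (6) finishes the proof. Condition (6) holds, for example, if every uncollapsed cell contains at least $\sqrt n/4$ samples, since there are then at most $4m/\sqrt n$ such cells.

The original proof uses an estimate stronger than (6). In its Appendix A.3, sums of the terms $e^{-\varepsilon c_i}$ are bounded by $O(B'e^{-\varepsilon m/B'})$, where $B'=b-a-1$ and $m/B'$ is taken to be $\sqrt n$. This treats every count as if it were the average count. Jensen's inequality goes the other way:

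$$
\sum_{a<i<b}e^{-\varepsilon c_i}\ge B'e^{-\varepsilon m/B'}.
$$

In particular, each empty cell between the extreme samples contributes $1$ to the sum.

### 3.4 Effects of bin collapsing

The next result assumes nothing about $\beta$ or $\mathcal T$.

**Corollary 4** (Unconditional rates). *Let Assumption 1 hold, let $m\ge2$, and use the count rule with*

$$
\tau_L,\tau_U\le\frac{\kappa\min\{m,\sqrt n\}}{8(G_2+1)}.
$$

*(a) Suppose $\Pr(|\theta_1-\theta_q|>t)\le De^{-nt^2/D}$ for a constant $D$ and all $t>0$. If $\log m\le\varepsilon\sqrt n$, then*

$$
\mathbb E(\theta^*-\theta_q)^2\le C\Big\{\frac1{m^2}+\frac1{mn}+\frac{\log m}{\varepsilon^2n^2}\Big\}. \tag{7}
$$

*(b) Suppose $f$ is unimodal and $\tau_L,\tau_U\ge2e^2(1-e^{-\varepsilon_0})^{-1}\log m$. Then*

$$
\mathbb E(\theta^*-\theta_q)^2\le C\Big\{\frac1{m^2}+\frac1{mn}\Big\}.
$$

The proof is in Appendix A.2. Constraint (2) implies $\log m\le\varepsilon\sqrt n$ eventually, and the last term of (7) is then at most $\varepsilon^{-1}n^{-3/2}$. Part (a) thus gives MSE consistency throughout (2), as $m\to\infty$ and $n$ or $\varepsilon$ tends to infinity. It gives (1) whenever $m\sqrt{\log m}=O(\varepsilon n)$.

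The thresholds in (b) are available for large $m$ with $\log m\le c\sqrt n$, where $c>0$ is a constant that may be smaller than $\varepsilon/2$. On that range they give (1) without the term $T_1$.

### 3.5 A counterexample to the unrestricted rate

Take the $\mathcal N(\theta,1)$ likelihood with a flat prior, so that the posterior is $\mathcal N(\bar x,1/n)$. Let $|\bar x|\le4$, $[L,U]=[-5,5]$ and $G\in[G_1,G_2]$.

**Proposition 5** (Lower bounds). *Fix $q\in(0,1/2)$ and $\varepsilon>0$. Let $n\to\infty$, with $m$ satisfying (2) and $m\sqrt{\log m}/n\to\infty$. In each case below, the conclusion holds for some constant $c>0$.*

*(a) Under the count rule with $\tau_L=\tau_U=0$,*

$$
\Pr\big(\theta^*\le\theta_q-c\sqrt{\log m}/n\big)\to1\qquad\text{and}\qquad\Pr(\mathcal T)\to(1-e^{-1/2})^2.
$$

*(b) Suppose $\bar x\to0$, and use the proportion rule with the same fixed fraction, less than $1/2$, at both ends. Then $\mathcal T$ holds surely for large $n$, and $\Pr(\theta^*\le\theta_q-c/\sqrt n)\to1$.*

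The proof is in Appendix A.3. In (a), the MSE is at least a constant times $n^{-2}\log m$, with or without conditioning on $\mathcal T$. This matches (7) and is of larger order than every term of (1). For example, at $m=n^2$ the bound (1) is $O(n^{-3})$, whereas the MSE has order $n^{-2}\log n$.

Passing to subsequences, we see that for this model, with zero thresholds and $m$ satisfying (2), the bound (1) holds if and only if $m\sqrt{\log m}=O(n)$. Part (b) shows that requiring the tail condition to hold surely does not rescue (1).

## 4 Discussion

Truncation has two effects on PRECISE. It makes the cumulative counts monotone, which reduces the error analysis to a sign test. It also adds an expected count of $1/(2\varepsilon)$ to every empty bin that survives collapsing, and (1) omits this contribution.

In Proposition 5(a), the resulting error moves the lower endpoint outward and is small compared with the posterior standard deviation. It changes the rate but does not prevent consistency. Corollary 4(b) shows that the rate can be recovered through the existing threshold parameters. The variants $(-m)$ and $(-m^*)$ do not have monotone cumulative counts and are not covered here.

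## Appendix A: Proofs

Put $K=\lceil(U-L)/h\rceil+2$. There are at most $K$ bins, and Assumption 1(a) gives $K\le Cm$, $Kh\le C$ and $h\le C/m$.

### A.1 Proof of Theorem 2

*Step 1: the value of $Z_k$ at a fixed index.* Fix $k\in\mathbb Z$. Let $w_i=\mathbf 1\{i\le k\}-q$, and let $F_m(t)$ be the fraction of samples below $t$. Define

$$
\beta_k=\frac1{2\varepsilon m}\sum_{i=a}^bw_ie^{-\varepsilon c_i},\qquad
M_k=\big[F_m(t_k)-F(t_k)\big]+\frac1m\sum_{i=a}^bw_i\Big(c_i^*-c_i-\frac{e^{-\varepsilon c_i}}{2\varepsilon}\Big).
$$

When $a\le k<b$ we have $m^{-1}\sum_iw_ic_i=F_m(t_k)-q$, and therefore

$$
Z_k=F(t_k)-q+M_k+\beta_k,\qquad|\beta_k|\le\beta. \tag{8}
$$

The first part of $M_k$ is an average of $m$ independent centered variables bounded by $1$. Given the samples, the sum in the second part has at most $K$ independent terms. By (3), these are centered and have fourth moments at most $C\varepsilon_0^{-4}$. Applying (4) to each part gives

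$$
\mathbb EM_k^4\le Cm^{-2}. \tag{9}
$$

*Step 2: the sign test.* The sequence $Z_k$ is nondecreasing, and $k^*$ is the smallest minimizer of $|Z_k|$. Hence, for $a\le k<b$:

- (i) If $Z_k\ge0$, then $k^*\le k$.
- (ii) If $Z_k\le0$ and $k^*<k$, then $Z_{k^*}=Z_k$. In that case $c_i^*=0$, and so $Y_i\le0$, for all $k^*<i\le k$.

Fix $k\ge2$ and work on $A$, where $a<0<b$. If $k^*\ge2k$, then $a\le k<b$, and (i) gives $Z_k<0$. If $k^*\le-2k$, then $a\le-k<b$, and (ii) shows that either $Z_{-k}>0$ or $Y_i\le0$ for all $-2k<i\le-k$. The last event has probability $2^{-k}$.

Both $t_k-\theta_q$ and $\theta_q-t_{-k}$ are at least $(k-1)h\ge kh/2$. By Assumption 1(b), both $F(t_k)-q$ and $q-F(t_{-k})$ are therefore at least $2g_k$, where

$$
g_k=\tfrac\kappa2\min\{\sqrt n\,kh/2,\ 1\}.
$$

Writing $X=\beta\mathbf 1_A$, we conclude from (8) that

$$
\Pr(A,\ |k^*|\ge2k)\le2^{-k}+\Pr(X\ge g_k)+\Pr(|M_k|\ge g_k)+\Pr(|M_{-k}|\ge g_k). \tag{10}
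$$

*Step 3: summation.* On $A$ we have $|k^*|\le K$ and $|\theta^*-\theta_q|\le(|k^*|+2)h$. Thus

$$
\mathbb E[(\theta^*-\theta_q)^2\mathbf 1_A]\le Ch^2+Ch^2\sum_{k=2}^Kk\Pr(A,\ |k^*|\ge2k).
$$

Insert (10). The leading term and the terms $2^{-k}$ contribute at most $Ch^2\le Cm^{-2}$.

If $g_k\le X<\kappa/2$, then $k\le4X/(\kappa\sqrt n\,h)$. Consequently

$$
h^2\sum_{k=2}^Kk\,\mathbf 1\{X\ge g_k\}\le\frac{16X^2}{\kappa^2n}+(Kh)^2\,\mathbf 1\{X\ge\kappa/2\}.
$$

Taking expectations gives the last two terms of (5).

Finally, put $y=1/(h\sqrt{mn})$. By (9) and Markov's inequality,

$$
\Pr(|M_{\pm k}|\ge g_k)\le\min\{1,\ Cm^{-2}g_k^{-4}\}\le Cm^{-2}+C\min\{1,(y/k)^4\}.
$$

Splitting the sum at $k=y$ shows that $\sum_{k\ge1}k\min\{1,(y/k)^4\}\le Cy^2$ for every $y>0$. These terms therefore contribute at most

$$
C(Kh)^2m^{-2}+Ch^2y^2\le C\{m^{-2}+(mn)^{-1}\}.
$$

This proves (5). ∎

### A.2 Proof of Corollary 4

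Let $A$ be the event that each half of $J$ contains at least $\kappa m/2$ samples. Each half has posterior mass at least $\kappa$, so (4) and Markov's inequality give $\Pr(A^c)\le Cm^{-2}$. Since $|\theta^*-\theta_q|\le C$ always, $A^c$ contributes at most $Cm^{-2}$ to the MSE.

Each half of $J$ meets at most $2Gm/\sqrt n+2$ cells, and

$$
(2Gm/\sqrt n+2)\max\{\tau_L,\tau_U\}\le\kappa m/4.
$$

On $A$, therefore, some cell of index at most $0$ has count above $\tau_L$, and some cell of index at least $0$ has count above $\tau_U$. Hence $A\subset\mathcal R$, and it remains to bound the two terms of (5) involving $\beta$.

(a) Let $W=\max_j|\theta_j-\theta_q|$. Integrating $\Pr(W>t)\le\min\{1,mDe^{-nt^2/D}\}$ gives $\mathbb EW^6\le C(n^{-1}\log m)^3$. On $A$, the cells $I_{a+1}$ and $I_{b-1}$ contain samples. So there are at most $2W/h+4$ bins, and $\beta\le(2GW+2/m)/\varepsilon$.

With $v^2=(\log m)/(\varepsilon^2n)$, it follows that $\|\beta\mathbf 1_A\|_6\le C(v+m^{-1})$. The two terms are thus at most $C(v^2/n+v^6+m^{-2})$. The condition $\log m\le\varepsilon\sqrt n$ gives $v^4\le1/(\varepsilon_0^2n)$, which proves (7).

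(b) Let $\tau=\min\{\tau_L,\tau_U\}$ and $\mu_i=\mathbb EN_i$. Call a cell *heavy* if $\mu_i\ge\tau/e^2$. A cell that is not heavy satisfies

$$
\Pr(N_i\ge\tau)\le\binom m\tau(\mu_i/m)^\tau\le(e\mu_i/\tau)^\tau\le e^{-\tau}\le m^{-3}.
$$

By a union bound, $I_{a+1}$ and $I_{b-1}$ are heavy on $A$, outside an event of probability $Cm^{-2}$. When they are heavy, unimodality makes every cell between them heavy too.

Since $N_i$ is binomial,

$$
\mathbb Ee^{-\varepsilon N_i}\le\exp\{-\mu_i(1-e^{-\varepsilon})\}, \tag{11}
$$

which is at most $m^{-2}$ for a heavy cell. Hence $\beta'=\mathbf 1_A(2\varepsilon m)^{-1}\sum_{a<i<b}e^{-\varepsilon N_i}$ satisfies $\beta'\le C$ and $\mathbb E\beta'\le Cm^{-2}$. Since $\beta\mathbf 1_A\le\beta'+1/(\varepsilon m)$, we get $\mathbb E[\beta^2\mathbf 1_A]\le Cm^{-2}$. Markov's inequality and (5) finish the proof. ∎

### A.3 Proof of Proposition 5

Put $s=\sqrt{(\log m)/n}$ and $s_0=\sqrt{(\log n)/n}$. The hypotheses give

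$$
s\to0,\qquad m^{-1/2}=o(s),\qquad\sqrt n\,h=o(s),\qquad m\ge n^{3/4}\ \text{ eventually}.
$$

The maximum of $m$ independent standard normal variables is $(1+o_P(1))\sqrt{2\log m}$. So the extreme samples are $\bar x\pm(\sqrt2+o_P(1))s$, and all samples lie in $[L,U]$ with probability tending to one.

*Step 1: bias forces an error.* Let $d=d_n>0$ be deterministic and bounded, with $s=O(d)$. Let $t_k$ be the first grid point at or above $\theta_q-d/\sqrt n$. Then $t_k=\bar x+O(n^{-1/2})$, so $\Pr(a\le k<b)\to1$ in both cases. Suppose that

$$
\beta_k\ge d+o_P(d). \tag{12}
$$

Since $f\le\sqrt n/2$, we have $F(t_k)-q\ge-d/2$. By (9), $M_k=o_P(d)$. Thus (8) gives $\Pr(Z_k>0)\to1$. By the sign test (i), with probability tending to one,

$$
\theta^*\le t_k+h\le\theta_q-d/\sqrt n+2h\le\theta_q-d/(2\sqrt n).
$$

For the error bounds, it remains to verify (12) with $d$ proportional to $s$ in (a), and with $d$ constant in (b).

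*Step 2: the bias in (a).* For some $\xi_i\in I_i$,

$$
\mu_i=\mathbb EN_i=\frac{f(\xi_i)}{2G}\asymp\sqrt n\,e^{-n(\xi_i-\bar x)^2/2}.
$$

Fix $\eta\in(0,1)$ and note that $h=o(s_0)$. There are three kinds of cells.

- If $|t_i-\bar x|\le(1-\eta)s_0$, then $\mu_i\to\infty$ uniformly, and $\mathbb Ee^{-\varepsilon N_i}\to0$ by (11).
- If $|t_i-\bar x|\ge(1+\eta)s_0$, then $\mathbb E(1-e^{-\varepsilon N_i})\le\mu_i\to0$ uniformly.
- The remaining cells number $O(\eta ms)$.

Only $O(ms)$ cells lie within $2s$ of $\bar x$. Since $\eta$ is arbitrary,

$$
\mathbb E\sum_{|t_i-\bar x|\le2s}\Big|e^{-\varepsilon N_i}-\mathbf 1\{|t_i-\bar x|>s_0\}\Big|=o(ms). \tag{13}
$$

Let $\ell=\sqrt2\,s-s_0$. Since $m\ge n^{3/4}$, we have $\ell\ge(\sqrt2-\sqrt{4/3})s\ge s/4$. With probability tending to one, the cells $I_a,\dots,I_b$ lie within $2s$ of $\bar x$ and all have $c_i=N_i$.

Of these cells, $(\ell+o_P(s))/h$ have $t_i<\bar x-s_0$ and carry weight $w_i=1-q$. Another $(\ell+o_P(s))/h$ have $t_i>\bar x+s_0$ and carry weight $-q$. By (13) and $1/h=2Gm$,

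$$
\beta_k=(1-2q)G\ell/\varepsilon+o_P(s).
$$

So (12) holds with $d=(1-2q)G_1s/(4\varepsilon)$.

*Step 3: the tail condition in (a).* Let $t^-$ be the last grid point with $p^-=F(t^-)\le1/(2m)$. Let $t^+$ be the first with $p^+=1-F(t^+)\le1/(2m)$. Both lie at distance $(\sqrt2+o(1))s$ from $\bar x$, where cells have mass $o(1/m)$ by Step 2. Hence $mp^\pm\to1/2$.

When all samples lie in $[L,U]$, the event $\mathcal T$ says that one sample is below $t^-$ and another is at least $t^+$. Therefore

$$
\Pr(\mathcal T)=1-(1-p^-)^m-(1-p^+)^m+(1-p^--p^+)^m+o(1)\to(1-e^{-1/2})^2.
$$

*Step 4: part (b).* The uncollapsed cells fill a fixed interval $[-\ell,\ell]$, up to $O(h)$ at each end. For large $n$, both tail masses in $\mathcal T$ are at most $e^{-n\ell^2/4}$. This is below $1/(2m)$ by (2), so $\mathcal T$ holds surely.

With probability tending to one, all but $O(ms)=o(m)$ bins are empty. Since $t_k\to0$, this gives $\beta_k=(1-2q)G\ell/\varepsilon+o_P(1)$. So (12) holds with $d=(1-2q)G_1\ell/\varepsilon$. ∎

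### A.4 The order of the exact sensitivity

This subsection is needed only if the input $G$ is taken to be $G(n)=\sup|f(\theta\mid\mathbf x)-f(\theta\mid\mathbf x')|$. The supremum is over $\theta$ and over datasets differing in one record.

In the Gaussian model with records confined to $[-4,4]$, the posterior mean moves by at most $8/n$. The mean value theorem then gives $G(n)\to8\max|\phi'|=8/\sqrt{2\pi e}$, where $\phi$ is the standard normal density.

For a general likelihood $p$ on a compact parameter interval, put $r(\theta)=p(x'\mid\theta)/p(x\mid\theta)$ and $\bar r=\int rf$. By Bayes' formula, replacing the record $x$ by $x'$ changes $f$ by exactly $f\cdot(r-\bar r)/\bar r$.

Suppose these ratios are uniformly Lipschitz and uniformly bounded away from $0$ and $\infty$. Suppose also that every posterior satisfies $f(\theta)\le C\sqrt n\,e^{-n(\theta-\hat\theta)^2/C}$. Then $|r(\theta)-\bar r|\le C(|\theta-\hat\theta|+n^{-1/2})$, so $G(n)\le C$.

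If some replacement has $r$ differentiable with $|r'|\ge c>0$ on $J$, then $|r-\bar r|\ge cn^{-1/2}$ at one endpoint of $J$. Assumption 1(b) then bounds $G(n)$ below by a positive constant.
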